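# When Is Outlier-Robust Optimal Transport Harmless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the cost of optimal transport at a level $\lambda$ gives a loss, ROBOT, that resists outliers. Experiments suggest that this robustness costs nothing on clean data. We determine when that is true for the estimation of a Gaussian mean. In dimension $d\le3$, the ROBOT estimator is asymptotically equivalent to the sample mean, simultaneously for all $\lambda\ge\lambda_n$, if and only if $\sqrt n\,\lambda_n\to\infty$. For $d\ge4$ the threshold is $n^{-2/d+o(1)}$, and below it the variance is inflated by the factor $(4/3)^{1+d/2}$. The threshold matters because the worst-case bias under $\epsilon$-contamination is asymptotic to $\epsilon\sqrt{2\log(\lambda/\epsilon)}$, so no fixed $\lambda$ is rate-optimal. Just above the threshold, ROBOT is fully efficient and has error $O(\epsilon+\lambda)$ under adversarial corruption.

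## 1 Introduction

Optimal transport (OT) compares two probability measures by the least expected cost of a coupling between them. Minimizing this cost between the data and a parametric model gives the minimum Kantorovich estimator (Bassetti et al., 2006). For the quadratic cost and a Gaussian location model, this estimator is the sample mean. It is efficient, and one outlier can ruin it.

Mukherjee et al. (2021) proposed ROBOT, which lets the data be modified at a total variation (TV) price $\lambda$. They showed that this amounts to truncating the cost. In their Gaussian mean experiments ROBOT lost nothing to ordinary OT even without outliers, a property they call "no-harm" robustness.

This is not what classical theory predicts. Truncating the squared loss of an M-estimator at a fixed level always loses efficiency, and the level must tend to infinity to recover it. We ask how hard a *transport* cost can be truncated before efficiency is lost. It turns out that the level may even tend to zero, at a polynomial rate.

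Our contributions are the following:

- We find the threshold for full efficiency, exactly for $d\le3$ and up to a factor $n^{o(1)}$ for every $d\ge4$.
- We bound the error under adversarial corruption near this threshold. For $d\le3$, no estimator can combine efficiency with a better rate.
- We compute the worst-case bias, with its sharp constant, uniformly in the dimension.

## 2 Problem Formulation

### 2.1 ROBOT for mean estimation

Let $\nu_\theta=\mathcal N(\theta,I_d)$, $\gamma=\nu_0$ and $\mathsf c(x,y)=|x-y|^2/2$. Define
$$V_\lambda(\mu,\theta)=\min_{\pi}\int\min\{\mathsf c(x,y),\lambda\}\,d\pi ,\qquad \hat\theta_\lambda(\mu)\in\arg\min_\theta V_\lambda(\mu,\theta),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu_\theta$. Thus $2V_\lambda$ is the ROBOT loss with cost $\min\{|x-y|^2,2\lambda\}$. Minimizers exist because $V_\lambda$ is continuous in $\theta$, is smaller than $\lambda$, and tends to $\lambda$ at infinity. Our statements hold for all minimizers. By equivariance we take the true mean to be $0$.

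The first result explains why one wants $\lambda$ small.

**Theorem 2.1.** *As $\epsilon/\lambda\to0$ with $\lambda\le1$, uniformly in $d$,*
$$\sup_\xi\big|\hat\theta_\lambda\big((1-\epsilon)\gamma+\epsilon\xi\big)\big|=(1+o(1))\,\epsilon\sqrt{2\log(\lambda/\epsilon)},$$
*where $\xi$ ranges over all probability measures.*

The minimax bias has order $\epsilon$ (Chen et al., 2018), so a fixed $\lambda$ misses it by an unbounded factor. See Appendix C for the proof.

**Related work.** Ma et al. (2025) prove consistency of minimum ROBOT estimators for a truncated metric cost. Nietert et al. (2023) prove risk bounds for minimum distance estimation with partial OT. Neither of these results gives efficiency, and we know of no limit law for the estimator above, even for fixed $\lambda$. Other estimators are known to combine efficiency with robustness (Beran, 1977; Dalalyan and Minasyan, 2022).

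The closest analytic result is that of González-Sanz et al. (2026). They find the same exponents, $1/2$ and $2/d$, for the $L^1$ error of *untruncated* empirical potentials on bounded domains, modulo constants. Truncation turns the dual into a double obstacle problem (Caffarelli and McCann, 2010). This forces us to control the potential pointwise and, for $d\ge5$, to control its additive constant too.

We borrow several ideas. The linearization of the transport equation comes from Caracciolo et al. (2014) and Ambrosio et al. (2019), and its Ornstein–Uhlenbeck version from Ledoux (2017). Log-concavity of cell masses in the dual weights is due to Benamou et al. (2016). The structure of the dual in Lemmas A.1 and A.2 is essentially known (Caffarelli and McCann, 2010; Nietert et al., 2023; Agarwal et al., 2025). Lemma A.7 is a quantitative form of Alexandrov's comparison argument.

### 2.2 Harmless truncation levels

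Let $X_1,\dots,X_n$ be i.i.d. from $\gamma$, with empirical measure $\mu_n$ and mean $\bar X$. The dimension is now fixed. Call a sequence $\lambda_n>0$ *harmless* if
$$\sup_{\lambda\ge\lambda_n}\sqrt n\,\big|\hat\theta_\lambda(\mu_n)-\bar X\big|\to0\quad\text{in (outer) probability.}$$
Every choice $\lambda\ge\lambda_n$, including a data-driven one, then gives an efficient estimator.

## 3 Equivalence of ROBOT and the sample mean

**Theorem 3.1.**

*(a) If $d\le3$, then $\lambda_n$ is harmless if and only if $\sqrt n\,\lambda_n\to\infty$.*

*(b) If $d\ge4$ and $\lambda_n\ge n^{-2/d+a}$ for some $a>0$, then $\lambda_n$ is harmless.*

*(c) For every $d$, if $\lambda_n=o(n^{-2/d})$, then $\sqrt n\,\hat\theta_{\lambda_n}(\mu_n)\Rightarrow\mathcal N\big(0,(4/3)^{1+d/2}I_d\big)$.*

In particular, every fixed $\lambda$ is harmless in every dimension. The limit in (c) is that of the $L_2E$ estimator (Scott, 2001). We outline the argument here and give it in full in Appendix A.

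### 3.1 Proof sketch

ROBOT replaces $\mu_n$ by a modified measure $\mu_n+s$, and $\hat\theta_\lambda$ is the mean of that measure. Its dual potential $\varphi$ takes values in $[0,\lambda]$. Mass is added only where $\varphi=0$ and removed only where $\varphi=\lambda$.

We first show that, on a large ball, $\varphi$ is uniformly close to the solution of a linear equation with source $s$. Testing this equation against its solution bounds the mass of $|s|$ in the ball. The region outside the ball moves the estimator by at most $\lambda$ times its probability, up to lower-order factors. This suffices for $d\le4$.

For $d\ge5$ that bound can exceed $n^{-1/2}$, and we need cancellation. Gaussian integration by parts shows that $\varphi$ stays away from both obstacles near the origin. Log-concavity then shows that all central observations have almost the same effect on the first moment of $s$. The Efron–Stein inequality finishes the proof.

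### 3.2 Robust mean estimation at the threshold

**Theorem 3.2.** *There are $C,\epsilon_0,A_0>0$, depending only on $d$ and $a$, with the following property. Let $\lambda_n\to0$ satisfy the condition in Theorem 3.1(a) or (b). With probability tending to one,*
$$|\hat\theta_{\lambda_n}(\mu')|\le C(\lambda_n+\epsilon)\quad\text{for all }\epsilon\le\epsilon_0\text{ and all }\mu'\text{ with }\|\mu'-\mu_n\|_{\rm TV}\le\epsilon .$$
*If $d\le3$ and $\lambda_n=A/\sqrt n$ with $A\ge A_0$, the same holds with probability at least $0.9$ for large $n$.*

For $d\le3$, take $\lambda_n=A_n/\sqrt n$ with $A_n\to\infty$ arbitrarily slowly. ROBOT is then efficient and has error $O(\epsilon+A_n/\sqrt n)$, without knowing $\epsilon$. The contiguity argument of Appendix A.4 shows that no estimator equivalent to $\bar X$ achieves this with bounded $A_n$.

## 4 Summary and discussion

For a Gaussian mean, ROBOT's no-harm property holds down to the level $n^{-\min(1/2,\,2/d)+o(1)}$ and no further. We have not determined the subpolynomial factor for $d\ge4$. For $d\le3$, we have not found the limit law for individual sequences between $n^{-2/d}$ and $n^{-1/2}$. Our results concern exact minimizers and do not cover entropic regularization.

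## A Proof of Theorem 3.1

### A.1 Notation and lemmas

The lemmas are proved in Appendix D. Write $\rho$ for the density of $\gamma$, and $B_r$ for the closed ball of radius $r$ about $0$. To study $V_\lambda(\mu,\theta)$ we translate by $-\theta$. The model becomes $\gamma$, and the data become a measure $\mu^\theta$.

Call $\varphi$ an *$M$-potential* if $0\le\varphi\le M$ and $\varphi+|\cdot|^2/2$ is convex. Put $T=\mathrm{id}+\nabla\varphi$ and $q(x)=\inf_y\{\varphi(y)+\mathsf c(x,y)\}$. Then $0\le q\le\varphi$, and convexity gives
$$q(Ty)=\varphi(y)+\tfrac12|\nabla\varphi(y)|^2\quad\text{a.e.}\tag{1}$$
Both $\varphi$ and $q$ are $\sqrt{2M}$-Lipschitz.

**Lemma A.1.** *Given $(\mu,\theta,\lambda)$, there are a $\lambda$-potential $\varphi$, a measure $s^-\le\mu^\theta$ carried by $\{q=\lambda\}$, and a measure $s^+\le\gamma$ carried by $\{\varphi=0\}$. The two measures have equal mass $m$, and with $s=s^+-s^-$,*
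$$T_\#\gamma=\mu^\theta+s,\qquad V_\lambda=\int q\,d\mu^\theta-\int\varphi\,d\gamma=\tfrac12\int|\nabla\varphi|^2d\gamma+\lambda m .$$
*Moreover $V_\lambda$ is $\lambda$-Lipschitz in $\mu$ for TV, and $\nabla_\theta V_\lambda=-F$, where $F=\int\nabla\varphi\,d\gamma=\int y\varphi\,d\gamma$.*

**Lemma A.2.** *Let $\mu=\sum a_i\delta_{x_i}$ be finitely supported, and put $p_i(\lambda,\theta)=q(x_i-\theta)$. Then*
$$\varphi=\max_i\,(p_i-\mathsf c(x_i-\theta,\cdot))_+,\qquad s^+=\gamma|_{\{\varphi=0\}}.$$
*The cell $C_i=\{p_i-\mathsf c(x_i-\theta,\cdot)=\varphi\}$ has $\gamma(C_i)\le a_i$, with equality if $p_i<\lambda$. Both $p_i$ and $\lambda-p_i$ are nondecreasing in $\lambda$. For $\lambda,|\theta|\le1$,*
$$|p_i(\lambda,\theta)-p_i(\lambda,0)|\le C|\theta|(1+\max_j|x_j|).$$

**Lemma A.3.** *There is an absolute $c_0>0$ such that, for $0<u\le\lambda$,*
$$V_\lambda(\mu,\theta)\ge u\big(c_0\min(|\theta|,1)-W_2(\mu,\gamma)-u\big).$$

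**Smoothing.** Let $L=\Delta-x\cdot\nabla$ and $P_\tau=e^{\tau L}$. With $\sigma^2=1-e^{-2\tau}$, the symmetric kernel of $P_\tau$ with respect to $\gamma$ is
$$k_\tau(x,z)=\sigma^{-d}\exp\Big(\frac{|x|^2}2-\frac{|x-e^{-\tau}z|^2}{2\sigma^2}\Big).$$
For a signed measure $\xi$, put $P_\tau\xi=\int k_\tau(\cdot,z)\,d\xi(z)$.

**Parameters.** Put $\Lambda=n\lambda^{\max(d,4)/2}$ and $\lambda_1=n^{-1/(10d)}$. Fix a small $\alpha>0$. Call $\lambda\le\lambda_1$ *admissible* if $\Lambda$ exceeds a large constant (for $d\le3$) or $\Lambda\ge n^\alpha$ (for $d\ge4$).

Fix $\beta=3/4$. For $d\ge4$ any $\beta\in[3/4,1)$ is allowed, and we use this freedom once. Next fix a small $\eta>0$, and then $\delta=n^{-b}$ with $b>0$ small. A radius $R$ is *admissible* if it exceeds a large constant and $e^{R^2/2}\le\Lambda^\beta$. Put $\kappa=e^{-(1-\eta)R^2/2}$. Let $\chi$ be a radial cutoff with bounded derivatives, equal to $1$ on $B_R$ and $0$ off $B_{R+1}$.

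Constants $c,C>0$ depend only on $d,\alpha,\beta,\eta,b$, and $n$ is large. "With overwhelming probability" means with probability $1-O(n^{-p})$ for every $p$.

Let $W=W_2(\mu_n,\gamma)$. Ledoux and Zhu (2021) prove $\mathbb EW^2\le Cn^{-2/d}$ for $d\ge3$. By projection, $W^2\le n^{-2/\max(d,3)}\log n$ with probability tending to one, in every dimension. We choose $b$ so that, on this event and for admissible parameters,
$$W+W^2/\lambda\le\delta^3,\qquad R\sqrt\lambda\le\delta .\tag{2}$$

A finitely supported probability measure $\mu$ is *$(\lambda,R)$-regular* if:

- **(R1)** every cube $Q$ of the grid of side $\delta\sqrt\lambda$ that meets $B_{(1+\eta)R}$ has $\gamma(Q)\ge2/n$ and $|\mu(Q)/\gamma(Q)-1|\le\delta$;
- **(R2)** $\int_\lambda^\infty\sup_{B_{R+2}}|P_\tau(\mu-\gamma)|\,d\tau\le\lambda\Lambda^{-(1-\beta)/4}$;
- **(R3)** $\int_{|x|>R-1}|x|^2d\mu\le\kappa$, and $\mu$ is supported in $B_{\log n}$.

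These conditions are convex in $\mu$. In the next three lemmas, $\lambda$ and $R$ are admissible.

**Lemma A.4.** *For every $p$, the measure $\mu_n$ is $(\lambda,R)$-regular with probability at least $1-C_p\Lambda^{-p}$.*

**Lemma A.5.** *Let $\mu$ be regular and $|\theta|\le\delta^2$. For $x\in B_{R+2}$ and all $y$,*
$$|\varphi(x)-\varphi(y)|\le\lambda n^{-c}\big(1+|x-y|/\sqrt\lambda\big).\tag{3}$$
*For $t=K^2\lambda$ with $1\le K\le1/\delta$, put $v=\int\varphi\,d\gamma+\int_t^\infty P_\tau(s+\nu_{-\theta}-\gamma)\,d\tau$. Then $-Lv=P_t(s+\nu_{-\theta}-\gamma)$, and*
$$\sup_{B_{R+1}}|v-\varphi|\le C\lambda\big(K^{-1}+Kn^{-c}+\Lambda^{-c}+e^{-cR^2}\big).\tag{4}$$

**Lemma A.6.** *Let $\mu$ be regular and $|\theta|\le\delta^2$. With $m_R=\int\chi^2d|s|$ and $\bar X_R=\int\chi^2x\,d\mu$,*
$$\lambda m_R\le-5\,\theta\cdot F+C\kappa\lambda^2+C\lambda|\theta|(\kappa+\Lambda^{-c}),\tag{5}$$
$$|F+\theta-\bar X_R|\le CRm_R+C\kappa(\lambda+|\theta|).\tag{6}$$

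The proofs of Lemmas A.5 and A.6 also work, with other constants, under $(\lambda',R)$-regularity for some $\lambda'\in[\lambda/2,\lambda]$.

**Lemma A.7.** *Let $\varphi$ be an $M$-potential with $M$ small, $\mu$ a finitely supported measure, and $\Omega$ an open ball. Suppose the cubes of a grid of side $h\le\sqrt M$ within distance $1$ of $\Omega$ satisfy $\gamma(Q)\ge1/n$ and $|\mu(Q)/\gamma(Q)-1|\le2\delta$. Let $H\in C^2(\Omega)\cap C(\bar\Omega)$ with $|H|\le3M$, and let $8\delta\le\zeta\le1$.*

*(i) Suppose $\varphi\le H$ on $\partial\Omega$, $LH\le-\zeta$ on $E=\{\varphi>H\}\cap\Omega$, and $T_\#(\gamma|_E)\le\mu$. Then $\varphi\le H+Ch\sqrt M\,\zeta^{-1}\log n$ in $\Omega$.*

*(ii) Suppose $q\ge H$ on $\partial\Omega$, $H$ is $C\sqrt M$-Lipschitz, and on $\{q<H\}\cap\Omega$ we have $LH\ge\zeta$ and $T_\#\gamma\ge\mu$. Then $q\ge H-Ch\sqrt M\,\zeta^{-1}\log n$ in $\Omega$.*

**Lemma A.8.** *Let $r$ be large. If $H$ is continuous on $B_r$, $LH=0$ inside and $|H|\le M$, then on $B_{r/2}$ the function $H$ is within $CMe^{-cr^2}$ of its average over $\partial B_r$. The solution of $LG_r=-1$ with $G_r=0$ on $\partial B_r$ satisfies $0\le G_r\le Ce^{r^2/2}$.*

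### A.2 Sufficiency for $d\le4$, and for $\lambda>\lambda_1$

Write $\hat\theta=\hat\theta_\lambda(\mu_n)$. Since $V_\lambda(\mu_n,\hat\theta)\le W^2/2$, Lemma A.3 with $u=\min(\lambda,W)$ gives
$$|\hat\theta|\le C(W+W^2/\lambda)\le\delta^2.$$

For admissible $\lambda$, choose $e^{R^2/2}=\Lambda^{3/4}$, so that $R\kappa\le\Lambda^{-2/3}$. By symmetry, $\mathbb E|\bar X-\bar X_R|^2\le C\kappa/n$. Hence, except with probability $C\Lambda^{-1/3}$, the sample is regular and $|\bar X-\bar X_R|\le n^{-1/2}\Lambda^{-1/6}$. Over dyadic values of $\lambda\ge\lambda_n$, these exceptional probabilities sum to $o(1)$.

At $\hat\theta$ we have $F=0$. Substituting (5) into (6) and absorbing the terms in $|\hat\theta-\bar X|$ gives, simultaneously for $\lambda_n\le\lambda\le\lambda_1$,
$$|\hat\theta-\bar X|\le C\lambda\Lambda^{-2/3}+C\Lambda^{-c}\big(n^{-1/2}+|\bar X|\big).\tag{7}$$
For $d\le4$ we have $\lambda\Lambda^{-2/3}=n^{-1/2}\Lambda^{-1/6}$, so the right side is $o_P(n^{-1/2})$.

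Now let $d$ be arbitrary and $\lambda>\lambda_1$, so that $|\hat\theta|\le CW$. Consider the problem at $(\lambda_1,\hat\theta)$. There $\kappa\le n^{-8/15}$, and
$$|F|\le\sqrt{2V_{\lambda_1}}\le W+|\hat\theta|\le n^{-c}\lambda_1.$$
So (5) gives $m\le m_R+\kappa\le Cn^{-8/15}+n^{-c}|\hat\theta|$. By Lemma A.2, $m=\gamma\{\varphi=0\}$ is nonincreasing in $\lambda$, so this bound also holds at $(\lambda,\hat\theta)$. There
$$0=F=\bar X-\hat\theta+\int x\,ds,\qquad\Big|\int x\,ds\Big|\le2m\log n+\frac1n.$$
Hence $\hat\theta-\bar X=o_P(n^{-1/2})$ uniformly in $\lambda>\lambda_1$.

### A.3 Sufficiency for $d\ge5$

Define $\lambda_0$ by $n\lambda_0^{d/2}=n^\alpha$. Decreasing $\alpha$ only strengthens the claim, so we take it as small as needed. It remains to treat $\lambda\in[\lambda_0,\lambda_1]$.

In this subsection $\Lambda=n^\alpha$. Define $R(u)$ by $e^{R(u)^2/2}=\Lambda^u$, and let $R=R(3/4)$. In Steps 1–3 we take $\lambda=\lambda_0$ and $\theta=0$.

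**Step 1: the potential is nearly constant in the center.** Let $\mu$ be $(\lambda,R)$-regular. Apply Lemma A.5 with $K$ a small power of $n$, so that $|v-\varphi|\le\lambda\Lambda^{-c}$ on $B_R$.

By the formula for $k_t$, we have $P_ts^+(x)\le n^{-10}$ unless $\varphi$ vanishes within distance $C\sqrt t\log n$ of $x$. In that case (3) gives $\varphi(x)\le\lambda\Lambda^{-c}$. The same reasoning applies to $s^-$ and $\lambda-\varphi$. So for some $\zeta=\lambda\Lambda^{-c}$, on $B_R$,
$$-\zeta\le v\le\lambda+\zeta,\qquad Lv\ge-n^{-10}\text{ where }v>\zeta,\qquad Lv\le n^{-10}\text{ where }v<\lambda-\zeta.$$
Let $H$ be the $L$-harmonic function equal to $v$ on $\partial B_R$. The maximum principle gives $|v-H|\le2\zeta+n^{-10}G_R$.

Fix a smooth probability density $\psi$ supported in $B_1$, and define the *level* $\ell(\mu)=\int\varphi\psi\,dy$. By Lemma A.8 and (3), there is $c_1\in(0,1/8]$ such that
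$$\varphi,\ q=\ell(\mu)+O(\lambda\Lambda^{-c_1})\quad\text{on }B_{R/2}.\tag{8}$$

**Step 2: the level concentrates.** Call $\mu$ *good* if it is regular and $\mu\{|x|>R(2)-2\}\le\Lambda^{-3/2}$. This holds for $\mu_n$ with overwhelming probability.

Let $\mu,\mu'$ be good, at TV distance $\epsilon\le n^{-1/2}\log^2n$, and use primes for the objects of $\mu'$. Put
$$\Psi(y)=\varphi'(y)+\mathsf c(Ty,y)-q'(Ty)\ge0.$$
Since $\int q'\,ds\ge-\lambda m$, Lemma A.1 gives
$$\int\Psi\,d\gamma\le V_\lambda(\mu,0)-\int q'd\mu+\int\varphi'd\gamma\le2\lambda\epsilon.$$
The definition of $q'$ gives, for every $z$,
$$\Psi(y)\ge\varphi'(y)-\varphi'(y+z)+z\cdot\nabla\varphi(y)-|z|^2/2.$$
Take $z$ parallel to $\mathbf e_1$, and integrate against $\omega(y)\,dy$, where $\omega=\int_0^{R(2)}\psi(\cdot-u\mathbf e_1)\,du$. Since $\omega\le\Lambda^{2+o(1)}\rho$, we get
$$|z|\,\Big|\int(\varphi-\varphi')\,\partial_1\omega\,dy\Big|\le CR(2)|z|^2+\lambda\epsilon\Lambda^{2+o(1)}.$$
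Optimizing in $z$ bounds the integral by $(\lambda\epsilon\Lambda^3)^{1/2}\le\lambda\Lambda^{-1/2}$. Here we used $d\ge5$ and small $\alpha$.

Now $\partial_1\omega=\psi-\psi(\cdot-R(2)\mathbf e_1)$. Each measure used below has all but at most two atoms of mass at least $1/n$. So at most $n\Lambda^{-3/2}+2$ atoms lie near $R(2)\mathbf e_1$, and the second term contributes at most $C\lambda^{1+d/2}n\Lambda^{-3/2}=C\lambda\Lambda^{-1/2}$. Hence
$$|\ell(\mu)-\ell(\mu')|\le C\lambda\Lambda^{-1/2}.$$

Let $\ell_*$ be a median of $\ell(\mu_n)$. Apply the bounded differences inequality to the Hamming distance. With overwhelming probability, the sample is within $\sqrt n\log n$ replacements of a good sample with $\ell\le\ell_*$, and of one with $\ell\ge\ell_*$.

Let $\mu_n'$ be obtained by replacing $X_1$ with an independent copy $X_1'$, and put $\mu_{(u)}=(1-u)\mu_n+u\mu_n'$. Goodness is convex. So with overwhelming probability, (8) holds for all $\mu_{(u)}$, $u\in[0,1]$, with $\ell_*$ in place of $\ell$.

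We also record that $V_\lambda$ is convex in $\mu$, with subgradient $q$. Therefore, for any $\lambda$ and $\theta$,
$$n\big[V_\lambda(\mu_n,\theta)-V_\lambda(\mu_n',\theta)\big]=\int_0^1\big[q_{(u)}(X_1-\theta)-q_{(u)}(X_1'-\theta)\big]\,du.\tag{9}$$

**Step 3: the level avoids both obstacles.** Put $\iota=c_1/2$, $R'=R(1-\iota)$ and $R''=R(1-\iota/8)$. Use Lemmas A.4 and A.6 at radius $R''$, with $\beta=1-\iota/8$ and correspondingly smaller $\eta$ and $b$. They give $\mathbb E\,m_{R''}\le C\lambda\Lambda^{-1+\iota/4}$. In this step, "err" denotes a quantity bounded by $\lambda\Lambda^{-3\iota/4+o(1)}$.

Let $f(r)=\int_0^1u^{d-1}e^{r^2(1-u^2)/2}du$. This function is increasing, and $f(R')=\Lambda^{1-\iota+o(1)}$. Define $g_0$ by $g_0(0)=0$ and $\nabla g_0(x)=f(|x|\wedge R')\,x$. Then
$$D^2g_0\succeq f(|x|\wedge R')I,\qquad Lg_0=1\text{ on }B_{R'},\qquad Lg_0\le0\text{ outside }B_{R'}.$$
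Let $g=\chi^2g_0$, with $\chi$ the cutoff at $R''$. The function $g$ and its first two derivatives are bounded by $\Lambda^{1-\iota+o(1)}$. Since $\int Lg\,d\gamma=0$, it follows that
$$\int|Lg|\,d\gamma\le3,\qquad\lambda\int_{|x|>R/2}(Lg)_+\,d\gamma=\mathrm{err}.\tag{10}$$
Consider
$$I_0=\mathbb E\!\int(g\circ T-g)\,d\gamma,\quad I_1=\mathbb E\!\int\nabla g\cdot\nabla\varphi\,d\gamma,\quad I_2=\mathbb E\!\int(\nabla g\circ T)\cdot\nabla\varphi\,d\gamma.$$
Since $\mathbb E\mu_n=\gamma$, we have $I_0=\mathbb E\int g\,ds=\mathrm{err}$. By (8), (10) and $\varphi\ge0$,
$$I_1=\mathbb E\int(\ell_*-\varphi)Lg\,d\gamma\ge-3\ell_*-\mathrm{err}.$$

For $I_2$, note that $V_\lambda(\mu_n,0)$ is Lipschitz in $X_1$. Moving $X_1$ with the plan fixed gives a smooth upper bound that touches it, so its gradient is $\int_{C_1}(X_1-y)\,d\gamma$ almost everywhere. Exchangeability and Gaussian integration by parts give
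$$I_2=-n\,\mathbb E\big[Lg(X_1)\,\big(V_\lambda(\mu_n,0)-V_\lambda(\mu_n',0)\big)\big].$$
The subtracted term is independent of $X_1$ and contributes nothing. Now insert (9). The event $X_1'\notin B_{R/2}$ is independent of $X_1$ and has probability $\Lambda^{-3/16+o(1)}$. So we may replace $q_{(u)}(X_1')$ by $\ell_*$ at cost err. Using (8), (10) and $q\le\lambda$, we get
$$I_2\le3(\lambda-\ell_*)+\mathrm{err}.$$

Let $S=\{R'+1\le|y|\le R'+2\}$ and $\Gamma=\frac12f(R')\,\mathbb E\int_S|\nabla\varphi|^2d\gamma$. Taylor's formula at both ends of the segment $[y,Ty]$ gives
$$I_1+\Gamma-\mathrm{err}\le I_0\le I_2-\Gamma+\mathrm{err}.$$
Here we used convexity of $g$ for $|y|\le R''-1$, and $|\nabla\varphi|^2\le2\lambda$ elsewhere. Therefore $3\min(\ell_*,\lambda-\ell_*)\ge\Gamma-\mathrm{err}$.

Outside $B_{R'}$ we have $\rho\le\Lambda^{\iota-1}$. So each $y\in S$, with probability at least $1/2$, has squared distance at least $c\lambda\Lambda^{-2\iota/d}$ from the sample. If $\varphi(y)>0$, then $Ty$ is a sample point. Also $\mathbb E\gamma(S\cap\{\varphi=0\})\le\mathbb E m_{R''}=o(\gamma(S))$. Hence $\Gamma\ge\lambda\Lambda^{-2\iota/d-o(1)}$, and
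$$\min(\ell_*,\lambda_0-\ell_*)\ge\lambda_0\Lambda^{-\iota/2}.$$

Put $\theta_0=\lambda_0\Lambda^{-1/2}$, and combine this margin with (8) and Lemma A.2. With overwhelming probability, for all $\mu_{(u)}$, all $\lambda\in[\lambda_0,\lambda_1]$ and all $|\theta|\le\theta_0$,
$$\varphi>0\text{ on }B_{R/2},\qquad p_i<\lambda\text{ whenever }x_i\in B_{R/2}.\tag{11}$$

**Step 4: the response to a shift.** Fix such $\mu$, $\lambda$ and $\theta\neq0$, and let $M=\delta^{1/4}$. Put $p_i=p_i(\lambda,0)$ and
$$w_i=p_i(\lambda,\theta)+\theta\cdot x_i-|\theta|^2/2-p_i.$$
By Lemma A.2, $|w_i|\le\bar w:=C|\theta|\log n\le M$. The potential at $\theta$ satisfies
$$\varphi_\theta(y)+\theta\cdot y=\max\Big\{\theta\cdot y,\ \max_i\big(p_i+w_i-\mathsf c(x_i,y)\big)\Big\}.\tag{12}$$
Let $r=\min\{R/4,\frac12\sqrt{\log(1/M)}\}$, which has order $\sqrt{\log n}$. We claim that
$$|w_i-w_j|\le|\theta|n^{-c}\quad\text{for }x_i,x_j\in B_{r/2}.\tag{13}$$

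Let $D_i(z)$ be the convex set on which index $i$ maximizes $p_j+zw_j-\mathsf c(x_j,\cdot)$, and let $x_i\in B_{R/2-1}$. By (11), the cell $C_i$ at parameter $0$ is nonempty and is open and closed in $D_i(0)$, so the two sets coincide. Likewise the cell at $\theta$ equals $D_i(1)$. Thus $\gamma(D_i(0))=\gamma(D_i(1))=a_i$.

The set $\{(y,z):y\in D_i(z)\}$ is convex. By Prékopa's theorem, $z\mapsto\gamma(D_i(z))$ is log-concave. Hence $\gamma(D_i(z))\le a_i$ for $z\notin(0,1)$.

This lets us amplify $w$. Put
$$p_i^\pm=p_i\pm Mw_i/\bar w+2M\in[M,4M],\qquad\varphi^\pm=\max_i\,(p_i^\pm-\mathsf c(x_i,\cdot))_+.$$
These are $4M$-potentials, positive on $B_R$ by (R1). We have just shown that $T^\pm_\#(\gamma|_{B_{r+1}})\le\mu$.

Let $S'=\{r\le|y|\le r+1\}$, and let $S''$ be its $\sqrt{8M}$-neighborhood. Then $\int_{S'}\varphi^\pm d\gamma\le\sum_{x_i\in S''}a_ip_i^\pm$. Moreover $\mu(S'')\le\gamma(S')+C\sqrt M$ and $\gamma(S')\ge M^{1/4}$. So the averages $\bar\varphi^\pm$ of $\varphi^\pm$ over some sphere $\partial B_{r'}\subset S'$ satisfy
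$$\bar\varphi^++\bar\varphi^-\le4M+CM^{5/4}.$$

Apply Lemma A.7(i) on $B_{r'}$ with $h=\delta\sqrt{\lambda_0}$ and $\zeta=M^2$. For $H$ take $M^2G_{r'}$ plus the $L$-harmonic extension of $\varphi^\pm$. With Lemma A.8 this gives
$$p_i^\pm\le\varphi^\pm(x_i)\le\bar\varphi^\pm+Mn^{-c}\quad\text{for }x_i\in B_{r/2}.$$
Since $p_i^++p_i^-\ge4M$, we get $p_i^+=\bar\varphi^++O(Mn^{-c})$. This proves (13).

**Step 5: conclusion.** By (11)–(13), the function $\varphi_\theta+\theta\cdot y-\varphi_0$ is constant up to $|\theta|n^{-c}$ on $B_{r/2-1}$. Everywhere it is at most $C|\theta|(\log n+|y|)$ in absolute value. Integrating against $y\,d\gamma$ gives
$$F(\theta)=F(0)-\theta+O(|\theta|n^{-c})\qquad(|\theta|\le\theta_0).\tag{14}$$

Let $Y_\lambda=F(0)-\bar X$, which has mean zero by symmetry. Let $Y_\lambda^{(i)}$ be its value after resampling $X_i$. Differentiate (9) at $\theta=0$ and use Step 4. With overwhelming probability, $|Y_\lambda-Y_\lambda^{(i)}|\le Cn^{-1}\log n$ for all $i$. The bound improves to $n^{-1-c}$ when $X_i,X_i'\in B_{r/2}$, which holds for all but $n^{1-c}$ indices. Hence $\sum_i|Y_\lambda-Y_\lambda^{(i)}|^2\le n^{-1-c}$ with overwhelming probability.

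The moment form of the Efron–Stein inequality (Boucheron et al., 2005) states that
$$\|Y-\mathbb EY\|_p\le C_p\Big\|\Big(\sum_i|Y-Y^{(i)}|^2\Big)^{1/2}\Big\|_p\qquad(p\ge2).$$
Since $|Y_\lambda|\le1+|\bar X|$, it gives $\|Y_\lambda\|_p\le C_pn^{-1/2-c}$ for all $p$. By Lemma A.2, $Y_\lambda$ is $1$-Lipschitz in $\lambda$. A union bound over a grid of mesh $1/n$ therefore yields $\sup_{[\lambda_0,\lambda_1]}|Y_\lambda|=o_P(n^{-1/2})$.

Finally, the first term on the right of (7) decreases in $\lambda$, so $|\hat\theta|\le\theta_0$ with probability tending to one. Then (14) reads $0=\bar X+Y_\lambda-\hat\theta+O(|\hat\theta|n^{-c})$. This completes the proof of (b).

### A.4 Necessity for $d\le3$

We use Theorem 3.2, whose proof needs only the lemmas. Suppose $\lambda_n$ is harmless and $\lambda_n\le A/\sqrt n$ along a subsequence, where we may take $A\ge A_0$. Let $\hat\theta$ be the estimator at level $A/\sqrt n$.

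Draw the data instead from $(1-\epsilon)\gamma+\epsilon\nu_{K\mathbf e_1}$, with $\epsilon=A/\sqrt n$ and $K$ fixed. The likelihood ratio has bounded second moment, so $\sqrt n(\hat\theta-\bar X)\to0$ still holds in probability. Also $\sqrt n\bar X\Rightarrow\mathcal N(AK\mathbf e_1,I)$.

With probability tending to one, this sample is a clean sample with at most $2\epsilon n$ points replaced. So Theorem 3.2 gives $\sqrt n|\hat\theta|\le3CA$ with probability at least $0.8$. For large $K$ this is a contradiction.

### A.5 Proof of (c)

Each cell has mass at most $C\lambda^{d/2}<1/n$, so every $p_i$ equals $\lambda$. Thus $\hat\theta$ maximizes $\int\rho(y-\theta)\,d\tilde\mu(y)$. Here $\tilde\mu$ has density $n^{-1}\max_i\psi_i$, and $\psi_i$ is the probability density proportional to $(\lambda-\mathsf c(X_i,\cdot))_+$.

Call a point *crowded* if another lies within distance $2\sqrt{2\lambda}$. This has probability $O(n\lambda^{d/2})=o(1)$. Hence $\tilde\mu\to\gamma$ in the bounded Lipschitz metric, in probability. The objective and its Hessian therefore converge uniformly to those of $\rho*\rho$, and $\hat\theta\to0$.

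The gradient of the objective at $0$ is $\int y\rho\,d\tilde\mu$. Its difference from $n^{-1}\sum X_i\rho(X_i)$ has mean zero by symmetry. Resampling one point changes this difference by $O(\sqrt\lambda/n)$, or by $O(1/n)$ if the old or new point is crowded. By Efron–Stein, the difference is $o_P(n^{-1/2})$.

Taylor expansion and the central limit theorem now give a normal limit with covariance $3^{-1-d/2}\,2^{2+d}I=(4/3)^{1+d/2}I$. ∎

## B Proof of Theorem 3.2

Write $\hat\theta=\hat\theta_\lambda(\mu')$ and $V=V_\lambda(\mu_n,\cdot)$. By Lemma A.1, $V(\hat\theta)\le V(0)+2\lambda\epsilon$. For small $\epsilon_0$, Lemma A.3 with $u=\lambda$ gives
$$|\hat\theta|\le C(\lambda+\epsilon+W^2/\lambda).$$
We are done unless $\lambda+\epsilon\le W^2/\lambda$. In that case $\lambda\le W\le\lambda_1$, and $|\hat\theta|\le\delta^2$ by (2).

Take $R$ to be a large constant, and then $\Lambda$ large, so that $R(\kappa+\Lambda^{-c})$ is small. By Lemma A.4 and Chebyshev's inequality, $\mu_n$ is regular and $|\bar X_R|\le\lambda$ with the stated probability. We always have $|F|\le\lambda$.

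Let $C_1\lambda\le|\theta|\le\delta^2$, with $C_1$ large. Then (6) gives $m_R\ge c|\theta|/R$, and (5) gives
$$\theta\cdot\nabla V(\theta)=-\theta\cdot F\ge c\lambda|\theta|/R.$$
Integrating along the ray to $\hat\theta$ yields
$$2\lambda\epsilon\ge V(\hat\theta)-V(0)\ge\frac{c\lambda}R\big(|\hat\theta|-C_1\lambda\big)-C_1\lambda^2.\qquad∎$$

## C Proof of Theorem 2.1

Let $\mu=(1-\epsilon)\gamma+\epsilon\xi$, and let $\theta$ be a minimizer. Then $\lambda m\le V_\lambda(\mu,0)\le\lambda\epsilon$. Also $V_\lambda(\gamma,\theta)\le2\lambda\epsilon$, so Lemma A.3 with $u=\sqrt{\lambda\epsilon}$ gives $\theta\to0$.

Fix a small $\eta>0$ and a unit vector $\mathbf e$, and let $R\to\infty$. Let $g$ be an odd, smooth, nondecreasing function of $\mathbf e\cdot y$ with bounded derivatives. Choose it equal to $\mathbf e\cdot y$ for $|\mathbf e\cdot y|\le R$, constant beyond $R+1$, and bounded by $R+1$.

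Since $F=0$ and $|\nabla\varphi|^2\le2\lambda$, Taylor's formula and integration by parts give
$$\int g\circ T\,d\gamma=-\int\varphi\,L(g-\mathbf e\cdot y)\,d\gamma+O(\lambda\kappa)=O(\lambda\kappa),$$
where $\kappa=e^{-(1-\eta)R^2/2}$. Only one-dimensional Gaussian integrals occur, so the constants do not depend on $d$. Using $T_\#\gamma=\mu^\theta+s$, we obtain
$$(1+o(1))\,\mathbf e\cdot\theta=\epsilon\int g\,d\xi^\theta+\int g\,ds+O(\lambda\kappa).\tag{15}$$

*Upper bound.* Take $\mathbf e=\theta/|\theta|$ and $\kappa=\epsilon/\lambda$. On $\{q=\lambda\}$ the function $\varphi$ is maximal, so $T=\mathrm{id}$ a.e. there. Hence $s^-\le(\mu^\theta-\gamma)_+$. By (1), $\varphi(Ty)=0$ forces $Ty=y$. Hence $s^+\le(\gamma-\mu^\theta)_+$.

We can therefore write $s^-=s_1+s_2$ with
$$s_1\le\epsilon\xi^\theta,\qquad s^++s_2\le\epsilon\nu_{-\theta}+2|\nu_{-\theta}-\gamma|.$$
The measure $s^++s_2$ has mass at most $2\epsilon$. Splitting at $|\mathbf e\cdot y|=\sqrt R$ shows that it contributes $o(\epsilon R+|\theta|)$ to (15). The measure $\epsilon\xi^\theta-s_1$ contributes at most $\epsilon(R+1)$. Thus $|\theta|\le(1+o(1))\epsilon R$.

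*Lower bound.* Let $\xi=\gamma(\cdot\mid x_1>r)$, where $\gamma\{x_1>r\}=(\epsilon/\lambda)^{1-\eta}$. Talagrand's (1996) inequality states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. Bounding KL by the chi-square divergence gives $V_\lambda(\mu,0)\le\lambda\epsilon(\epsilon/\lambda)^\eta$, so $m=o(\epsilon)$. Now (15) with $\mathbf e=\mathbf e_1$ and $R=2r$ gives $\theta_1\ge(1-o(1))\epsilon r$.

Letting $\eta\downarrow0$ in both bounds proves the theorem. ∎

## D Proof of auxiliary lemmas

### D.1 Proof of Lemma A.1

Let $\pi$ be an optimal plan. Kantorovich duality for the bounded continuous cost $\mathsf c\wedge\lambda$ gives a conjugate pair with $f(x)-\varphi(y)\le\mathsf c\wedge\lambda$, and equality on the support of $\pi$.

Normalize $\inf\varphi=0$. Conjugacy gives $f=\min(q,\lambda)$. Hence $\varphi\le\lambda$, $f=q$, and $\varphi=\sup_x\{q(x)-\mathsf c(x,\cdot)\}$. So $\varphi$ is a $\lambda$-potential.

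On the part of $\pi$ where $\mathsf c\le\lambda$, we have $x=Ty$ almost surely. On the rest, $q(x)=\lambda$ and $\varphi(y)=0$, so $Ty=y$. Take $s^-$ and $s^+$ to be the marginals of this second part. This gives the two identities, and the TV bound follows from $0\le q\le\lambda$.

Translating the plan and reusing the dual pair give
$$\int q\,d\mu^\theta-\int\varphi\,d\nu_z\le V_\lambda(\mu,\theta+z)\le V_\lambda(\mu,\theta)-z\cdot F+|z|^2/2.$$
Both bounds are tight at $z=0$ and have gradient $-F$ there. ∎

### D.2 Proof of Lemma A.2

Every $y$ is paired with some atom in the support of $\pi$, which gives the formula for $\varphi$. Almost everywhere, $T=x_i-\theta$ on $C_i$, and $T=\mathrm{id}$ off the cells. This gives the statements about $s^+$ and the cell masses.

Compare the problems at $(\lambda,0)$ and $(\lambda',\theta)$. Put
$$w_i=p_i(\lambda',\theta)+\theta\cdot x_i-|\theta|^2/2-p_i(\lambda,0),$$
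so that (12) holds. Suppose that
$$\max_iw_i>(\lambda'-\lambda)_++|\theta|\big(\max_j|x_j|+\sqrt{2\lambda}\big),$$
and let $I$ be the set of maximizing indices. Then $p_i(\lambda,0)<\lambda$ for $i\in I$. So the compact set $U=\bigcup_{i\in I}C_i$ has mass $\sum_Ia_i$.

On $U$, the best index in $I$ strictly beats every term of (12) not indexed by $I$. The new cells indexed by $I$ therefore cover an open neighborhood of $U$. Their total mass then exceeds $\sum_Ia_i$, which is impossible.

This bounds $w$ from above. Exchanging the two problems bounds it from below. The remaining claims are the cases $\theta=0$ and $\lambda'=\lambda$. ∎

### D.3 Proof of Lemma A.3

Let $\Phi$ be the normal distribution function and $g(y)=u\,\Phi(-\theta\cdot y/|\theta|)$. Then $g(x)-u^2/2-g(y)\le\mathsf c(x,y)\wedge\lambda$. Moreover $\int g\,d\mu\ge u(\frac12-W_2(\mu,\gamma))$ and $\int g\,d\nu_\theta=u\,\Phi(-|\theta|/\sqrt2)$. Weak duality gives the claim. ∎

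### D.4 Proof of Lemma A.4

The cubes in (R1) have $n\gamma(Q)\ge c\,\delta^dn\lambda^{d/2}\Lambda^{-\beta(1+\eta)^2}$. This is at least $\delta^{-2}n^c$ when $\eta$ and then $b$ are small. For $d\le3$, use $n\lambda^{3/2}=n^{1/4}\Lambda^{3/4}$ to see this. Chernoff's bound now gives (R1). Rosenthal's inequality and Gaussian tails give (R3), since $n\kappa\ge n^{1-\beta}$.

For (R2), the function $e^{-|x|^2/2}P_\tau(\mu_n-\gamma)(x)$ is an average of centered copies of $\sigma^{-d}e^{-|U|^2/2}$, where $U=(x-e^{-\tau}X)/\sigma$. For $p\ge2$, each centered summand and $\sigma$ times its gradient have $p$-th moments at most
$$C_p\,e^{-p\tau}\sigma^{-d(p-1)}e^{-|x|^2/2}.$$
For $\tau\le1$ this follows from $\mathbb E\,k_\tau(x,X)=1$. For $\tau>1$, first apply the Gaussian $L^p$ Poincaré inequality in $X$.

For $\tau\ge\lambda$ we have $\sigma^{-d}e^{|x|^2/2}\le n$ on $B_{R+3}$. Rosenthal's inequality, followed by Morrey's inequality on balls of radius $\sigma$, gives for $p>d$
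$$\Big\|\sup_{B_{R+2}}|P_\tau(\mu_n-\gamma)|\Big\|_p\le C_p\,e^{-\tau}\sigma^{-d/2-d/p}e^{R^2/4+CR}n^{-1/2}.$$
Integrate over $\tau\ge\lambda$, with $p$ large. The $\tau$-integral is bounded for $d\le3$, and is $O(\lambda^{1-d/4}n^{1/p})$ for $d\ge4$. In both cases the result is at most $C_p\lambda\Lambda^{-(1-\beta)/3}$. Markov's inequality finishes the proof. ∎

### D.5 Proof of Lemma A.5

Because $|\theta|\le\delta^2$, the measure $\mu^\theta$ satisfies the cube hypothesis of Lemma A.7 on the translated grid.

*Local energy.* Put $\mathcal E=\varphi-q+\frac12|\nabla\varphi|^2$. By (1), $\mathcal E=q\circ T-q$. Let $|z|\le(1+\eta)R-4$ and $\sqrt\lambda\le r\le1$. Put $\omega=r^{-d}\psi((\cdot-z)/r)/\rho$, where now $\psi\ge0$ is a bump equal to $1$ on $B_1$ and supported in $B_2$.

The function $g=\omega\,(q-\lambda/2)$ has $\int g\,ds\le0$. Testing $T_\#\gamma=\mu^\theta+s$ against it gives
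$$\int\omega\,\mathcal E\,d\gamma\le\frac\lambda2\int|\omega\circ T-\omega|\,d\gamma+\int g\,d(\mu^\theta-\gamma)\le C\lambda\Big(\frac{\sqrt\lambda}r+\delta\Big).$$
The last step uses $|T-\mathrm{id}|\le\sqrt{2\lambda}$, the cube hypothesis, the Lipschitz bound on $q$, and $R\sqrt\lambda\le\delta$.

Sum this bound over balls of radius $\sigma$, and use $\mathcal E\le\lambda$ outside the permitted region. For $x\in B_{R+3}$, $\tau\ge\lambda$, $Z\sim\gamma$ and any fixed $C'$, we obtain
$$\mathbb E\big[e^{C'|Z|}\mathcal E(e^{-\tau}x+\sigma Z)\big]\le C\lambda\big(\sqrt\lambda/\sigma+\delta+e^{-cR^2/\sigma^2}\big).\tag{16}$$
Summing instead over balls of radius $1/R$ gives
$$R\int|\nabla\varphi|^2d\gamma\le C\lambda(R\delta+\kappa).\tag{17}$$

*Proof of (3).* Let $t_1=\lambda\delta^{-1/2}$ and $J=\int_0^\infty e^{-u}P_{t_1u}\,du$, so that $t_1LJ=J-I$. By interior elliptic regularity, $J\varphi$ and $Jq$ are $C^2$. Let $j$ be a smooth function with values in $[0,1]$, equal to $0$ on $B_{R+3}$ and $1$ on $\partial B_{R+4}$.

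Apply Lemma A.7 on $B_{R+4}$, with $M=\lambda$ and
$$H=J\varphi+\lambda j+\lambda\delta^{1/4}\ \text{ in (i)},\qquad H=Jq-\lambda j-\lambda\delta^{1/4}\ \text{ in (ii)}.$$
On $\{\varphi>H\}$ we have $\varphi>0$ and $LH\le-\delta^{3/4}+C\lambda R\le-\delta^{3/4}/2$. On $\{q<H\}$ we have $q<\lambda$ and $LH\ge\delta^{3/4}/2$. So the hypotheses hold, and on $B_{R+3}$,
$$Jq-C\lambda\delta^{1/4}\log n\le q\le\varphi\le J\varphi+C\lambda\delta^{1/4}\log n.$$
By (16), $J(\varphi-q)\le C\lambda\delta^{1/4}$ there. Also $|\nabla J\varphi|\le C\lambda/\sqrt{t_1}=C\sqrt\lambda\,\delta^{1/4}$. This proves (3) for $y\in B_{R+3}$. For other $y$ it follows from $0\le\varphi\le\lambda$.

*Proof of (4).* Let $\xi=\mu^\theta-\nu_{-\theta}$, and define the Taylor remainder
$$\mathcal R_\tau(x)=\int\big[k_\tau(x,Ty)-k_\tau(x,y)-\nabla_yk_\tau(x,y)\cdot\nabla\varphi(y)\big]\,d\gamma(y).$$
Testing the transport identity against $k_\tau(x,\cdot)$ gives
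$$-\partial_\tau P_\tau\varphi=P_\tau(\xi+s+\nu_{-\theta}-\gamma)-\mathcal R_\tau.$$
The measures $\xi$ and $s+\nu_{-\theta}-\gamma$ have total mass zero, so every term decays exponentially in $\tau$. This gives the equation for $v$. Integrating over $\tau\ge t$ gives
$$v=P_t\varphi-\int_t^\infty P_\tau\xi\,d\tau+\int_t^\infty\mathcal R_\tau\,d\tau.\tag{18}$$

By (3), $|P_t\varphi-\varphi|\le C\lambda Kn^{-c}$ on $B_{R+1}$. With $x'=x+e^{-\tau}\theta$, we have $k_\tau(x,z-\theta)=e^{(|x|^2-|x'|^2)/2}k_\tau(x',z)$. So (R2) bounds the second term of (18) by $C\lambda\Lambda^{-c}$.

For the third term, write $y=e^{-\tau}x+\sigma Z$. Then $|\nabla_y\log k_\tau|\le e^{-\tau}(|x|+|Z|/\sigma)$ and $D_y^2\log k_\tau=-e^{-2\tau}\sigma^{-2}I$. Since $|Ty-y|\le C\min(\sigma,1/R)$, it follows that
$$|\mathcal R_\tau(x)|\le Ce^{-2\tau}(R^2+\sigma^{-2})\,\mathbb E\big[e^{C|Z|}\mathcal E(e^{-\tau}x+\sigma Z)\big].$$
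By (16), the integral of this over $\tau\ge t$ is at most $C\lambda(K^{-1}+n^{-c}+e^{-cR^2})$. ∎

### D.6 Proof of Lemma A.6

Take $K$ to be a large constant, so that $|v-\varphi|\le\lambda/8$ on $B_{R+1}$. Put $\bar v=v-\lambda/2$ on $B_{R+1}$, and $\bar v=\varphi-\lambda/2$ elsewhere. Integrating by parts and completing the square gives
$$-C\kappa\lambda^2\le-\int\chi^2\bar v\,Lv\,d\gamma=\int P_t(\chi^2\bar v)\,ds+\int\chi^2\bar v\,P_t(\nu_{-\theta}-\gamma)\,d\gamma.\tag{19}$$

Suppose $\varphi(z)=0$. If $\chi(z)\ne0$, then (3) gives $P_t\bar v(z)\le-\lambda/3$. The mean squared displacement of $P_t$ from $z$ is at most $Ct(1+t|z|^2)$, and $\chi$ is Lipschitz. Hence
$$P_t(\chi^2\bar v)(z)\le-\tfrac\lambda4\chi(z)^2+C\lambda t(1+t|z|^2).$$
The reverse inequality, with opposite signs, holds where $\varphi(z)=\lambda$. On $B_R$ the error is absorbed by the main term, and outside $B_R$ we use (R3). So the first integral on the right of (19) is at most $-\lambda m_R/5+C\kappa\lambda^2$.

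The second integral equals $-\theta\cdot\int\chi^2\bar v\,x\,d\gamma+O(\lambda|\theta|(t+|\theta|))$. Insert (18) into $\int\chi^2\bar v\,x\,d\gamma$, noting that constants integrate to zero. The three terms contribute as follows:

- $P_t\varphi$ contributes $F+O(\lambda(t+\kappa))$.
- The term in $\xi$ contributes $O(\lambda\Lambda^{-c})$.
- The remainder contributes at most $CR\int|\nabla\varphi|^2d\gamma$, because $\|D^2P_\tau(\chi^2x)\|_\infty\le CRe^{-2\tau}$. This is bounded by (17).

This proves (5).

For (6), test the transport identity against $g=\chi^2x$. By (R3), $\int g\,d\mu^\theta=\bar X_R-\theta+O(\kappa|\theta|)$. Also $|\int g\,ds|\le(R+1)m_R$. Finally, $g$ is linear on $B_R$, so
$$\int g\circ T\,d\gamma=F-\int\varphi\,L(g-x)\,d\gamma+O(\kappa\lambda)=F+O(\kappa\lambda).\qquad∎$$

### D.7 Proof of Lemma A.7

Wherever $I+D^2H\succeq0$,
$$\det(I+D^2H)\,\frac{\rho(z+\nabla H)}{\rho(z)}\le e^{LH(z)}.\tag{20}$$
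Put $u_0=Ch\sqrt M$, with $C$ large.

(i) Let $E_u=\{\varphi-H>u\}\cap\Omega$, where $u\ge u_0$. Let $U$ be the union of the cubes meeting $T(E_u)$. Take $x'\in U$, in the same cube as $x=Ty$ with $y\in E_u$. Let $z$ minimize $H+\mathsf c(x',\cdot)$ over $\bar\Omega$, so that $|z-y|\le C\sqrt M$. Since $y$ minimizes $\varphi+\mathsf c(x,\cdot)$,
$$(\varphi-H)(z)\ge(\varphi-H)(y)-|x'-x|\,|z-y|>u-u_0.$$
So $z$ lies in $E_{u-u_0}$ and is an interior minimum. Thus $x'=z+\nabla H(z)$ and $I+D^2H(z)\succeq0$. The area formula and (20) give $\gamma(U)\le e^{-\zeta}\gamma(E_{u-u_0})$. Hence
$$\gamma(E_u)\le\mu(U)\le(1+2\delta)\gamma(U)\le e^{-\zeta/2}\gamma(E_{u-u_0}).$$
If $E_u$ is nonempty, then also $\gamma(E_{u-u_0})\ge\gamma(U)\ge1/n$. Iterating the inequality forces $u\le Cu_0\zeta^{-1}\log n$.

(ii) Let $E_u=\{H-q>u\}\cap\Omega$. If $Ty\in E_u$, then any maximizer $z$ of $H-\mathsf c(\cdot,y)$ over $\bar\Omega$ lies in $E_u$, by (1). So $y=z-\nabla H(z)$ and $I-D^2H(z)\succeq0$. Applying (20) to $-H$ gives
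$$\mu(E_u)\le\gamma(T^{-1}E_u)\le e^{-\zeta}\gamma(E_u).$$
By the Lipschitz bounds, every cube meeting $E_{u+u_0}$ lies in $E_u$. Thus $\gamma(E_{u+u_0})\le e^{-\zeta/2}\gamma(E_u)$, and we conclude as in (i). ∎

### D.8 Proof of Lemma A.8

Run the Ornstein–Uhlenbeck process for time $r^2$ from $x\in B_{r/2}$ and from $0$. Each run leaves $B_r$ with probability at most $Ce^{-cr^2}$. The two terminal laws are within $Cre^{-r^2}$ in TV. Optional stopping therefore bounds $|H(x)-H(0)|$ as required. By rotation invariance, $H(0)$ is the average of $H$ over $\partial B_r$.

Finally, $G_r(x)=\int_{|x|}^ru f(u)\,du$, with $f$ as in Step 3 of Appendix A.3, and $f(u)\le e^{u^2/2}$. ∎
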